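# ON CHOOSING THE WHOLE PRODUCT KERNEL FROM THE SAMPLE IN THE ESTIMATE OF A MULTIVARIATE DENSITY

Claude

*Autonomous unpublished manuscript*

*Abstract*

We choose from the sample the entire product kernel of a Rosenblatt–Parzen estimate in $R^p$: its axes, its windows and all its factors, with no condition on their sign, order or shape. Let $p\ge2$, and let the density be bounded, compactly supported and of some positive Sobolev smoothness. Then the mean integrated square error is asymptotically no larger than that of the best product kernel whose Fourier transform is bounded by any fixed constant. For $p=1$ no estimate has this property for all such densities. For densities of positive smoothness with a Gaussian majorant, the property can be attained if and only if $p\ge4$. We find the exact boundary for all majorants $C\exp(-c|x|^q)$, $q>1$, and for every division of the variables among the factors. We also find the power of $\log n$ that is lost beyond this boundary.

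*Key words and phrases*: density estimate; product kernel; mean integrated square error; cross-validation; oracle inequality; uncertainty principle.

*AMS subject classification*: 62G07, 62G20.

**1.** Let $X_1,\dots,X_n$ be a sample from an unknown density $f\in L_2(R^p)$. For a real kernel $K\in L_2(R^p)$ put

$$f_n(x,K)=\frac1n\sum_{i=1}^nK(x-X_i),\qquad U(K)=E\int\big(f_n(x,K)-f(x)\big)^2dx. \tag{1}$$

The window is absorbed into $K$. We keep the notation $U(K)$ for the mean integrated square error (m.i.s.e.) when $K$ depends on the sample.

Absava [1], extending a theorem of Nadaraya [2], considered kernels $a^p\prod_jK_j(ax_j)$ with given factors of order $s$. For densities with $s$ derivatives, that paper constructs a sample-based $a$ whose m.i.s.e. is equivalent to the m.i.s.e. of the optimal $a$. Stone [3] showed that, for a given kernel, cross-validation finds optimal windows under boundedness conditions on the density alone. Selection of windows in other norms is treated in [4], and selection from a finite list of kernels in [5]. On the line, Dalelane [6] and Rigollet [7] matched the best kernel among those with a monotone Fourier transform.

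All these results restrict the shape of the kernel in advance. The best kernel without restrictions was found by Watson and Leadbetter [8], but it depends on $f$. Donoho and Johnstone [9] showed in the Gaussian sequence model that imitating such an ideal filter costs a logarithmic factor. We show that the product structure can remove this cost completely, although each factor remains an arbitrary function.

Fix a decomposition $p=p_1+\dots+p_d$ with $p_1\ge\dots\ge p_d\ge1$, and put

$$\nu=p-p_1 .$$

Write $y=(y^{(1)},\dots,y^{(d)})$ with $y^{(j)}\in R^{p_j}$, and consider all kernels

$$K(x)=|\det A|\prod_{j=1}^dK_j\big((Ax)^{(j)}\big), \tag{2}$$

where $A$ is any nonsingular matrix and the $K_j\in L_2(R^{p_j})$ are any real functions. Ordinary product kernels correspond to $d=p$, $\nu=p-1$. Unrestricted kernels correspond to $d=1$, $\nu=0$. Let $\tilde K(t)=\int K(x)e^{-2\pi it\cdot x}dx$, and for $M\ge1$ define

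$$R_n(f,M)=\inf\big\{U(K):\ K\text{ is nonrandom, of the form (2), and }\|\tilde K\|_\infty\le M\big\}. \tag{3}$$

The kernel in (3) may depend on $f$ and $n$ in any way. The bound on $\tilde K$ holds for every $A$ as soon as $\prod\|K_j\|_1\le M$. So (3) covers each kernel of [1], with all its windows, for a suitable $M$.

Let $\varphi=\tilde f$. Denote by $\mathcal D$ the set of densities such that, for some $\beta\in(0,1)$ and some $C$,

$$f(x)\le C(1+|x|)^{-p-\beta},\qquad \int|t|^{2\beta}|\varphi(t)|^2dt<\infty .$$

For $1<q<\infty$, let $\mathcal D_q$ consist of those $f\in\mathcal D$ for which $f(x)\le C\exp(-c|x|^q)$ with some $c,C>0$. Let $\mathcal D_\infty$ consist of the compactly supported $f\in\mathcal D$. None of these constants is known to the statistician.

We construct a sample-based kernel $\hat K_n$ of the form (2) such that

$$\limsup_{n\to\infty}\frac{U(\hat K_n)}{R_n(f,M)}\le1\quad\text{for every finite }M\ge1. \tag{4}$$

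This holds for all $f\in\mathcal D_q$ provided that

$$q=\infty\ \text{ and }\ d\ge2,\qquad\text{or}\qquad q<\infty\ \text{ and }\ \nu(1-1/q)>1 \tag{5}$$

(Theorem 1 and Corollary 1). When (5) fails, no estimate, of kernel type or not, satisfies (4) on all of $\mathcal D_q$ (Theorem 2). Neither the smoothness condition nor the bound $M$ can be omitted (Theorem 3). The results are asymptotic for each fixed density, and we make no claim about the cost of computing $\hat K_n$.

The proof combines two facts. First, the noise in the empirical spectrum averages out simultaneously over all product sets of frequencies whose cross-sections are much larger than $\log n$. A logarithmic threshold of this kind is familiar from the detection of submatrices [10], and our reduction to small random grids resembles the sampling of matrices in [11]. Second, the uncertainty principle forces every good product kernel to have such cross-sections. For compact support in the plane, the required margin is exactly what the convergence of the Paley–Wiener logarithmic integral supplies.

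**2.** We first prove the auxiliary statements. Throughout, $n$ is large and $|S|$ is the Lebesgue measure of a set $S$. Positive constants $c,C$ may depend on $f$ and $p$, but not on $n$ or on the kernel.

The Fourier transforms of the kernels (2) are the functions

$$w(t)=\prod_{j=1}^dw_j(Q_jt),\qquad w_j\in L_2(R^{p_j}),\quad w_j(-u)=\overline{w_j(u)}. \tag{6}$$

Here $Q_j$ is a $p_j\times p$ matrix with orthonormal rows, and the $p\times p$ matrix $Q$ formed by all these rows is nonsingular. We regard $w$ as given together with a representation (6). Put

$$B(w)=\int|1-w|^2|\varphi|^2,\qquad V(w)=B(w)+\frac1n\int|w|^2 .$$

By Plancherel's theorem, $U(K)=V(w)-n^{-1}\int|w\varphi|^2$ for nonrandom $w=\tilde K$. Minimizing under the integral sign, as in [8], gives

$$V(w)\ge\int\frac{|\varphi|^2}{1+n|\varphi|^2}\ge\max\Big(\frac{\|f\|_2^2}{n+1},\ \frac{|\{t:n|\varphi(t)|^2\ge1\}|}{2n}\Big). \tag{7}$$

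For $k>0$ define the nondecreasing function $\omega$ by

$$e^{-\omega(k)}=\inf\int_{\{t:\,Pt\notin T\}}|\varphi(t)|^2dt. \tag{8}$$

The infimum is over $1\le l\le p$, over $l\times p$ matrices $P$ with orthonormal rows, and over sets $T\subset R^l$ with $|T|\le k^l$.

**Lemma 1** ([12, Ch. I, Theorem 11], [13]). *Let $F$ be an entire function with $F(0)=1$.*

*(a) Let $\rho>0$ and $0<\eta<1$. In the disc $|z|\le\rho$, outside discs whose radii sum to at most $4\eta\rho$,*

$$\log|F(z)|\ge-\Big(2+\log\frac{3e}{2\eta}\Big)\log\max_{|z'|=2e\rho}|F(z')| .$$

*(b) If $F$ is of exponential type and bounded on the real line, then $\int_R\big|\log|F(u)|\big|(1+u^2)^{-1}du<\infty$.*

**Lemma 2.** *As $k\to\infty$, we have $\omega(k)=O(k^{q/(q-1)})$ if $f\in\mathcal D_q$ with $q<\infty$, and $\omega(k)=o(k)$ if $f\in\mathcal D_\infty$.*

**Proof.** Let $\rho=C_0k$, where $C_0$ depends only on $p$ and is so large that every set $\{Pt\in T\}$ from (8) occupies at most a quarter of the ball $|t|\le\rho$. If $|\varphi|\ge e^{-H}$ on at least half of this ball, then $\omega(k)\le2H$ for large $k$. By polar coordinates, the fraction of the ball on which $|\varphi|<e^{-H}$ is at most the mean, over unit vectors $\theta$, of

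$$\frac p\rho\,\big|\{u\in[0,\rho]:|F_\theta(u)|<e^{-H}\}\big|,\qquad F_\theta(z)=Ee^{-2\pi iz\,\theta\cdot X_1}. \tag{9}$$

Let $q<\infty$. Young's inequality gives $\log|F_\theta(z)|\le C(1+|z|^{q/(q-1)})$, uniformly in $\theta$. By Lemma 1(a) with $\eta=1/(16p)$, the quantity (9) is at most $1/2$ for $H=C\rho^{q/(q-1)}$.

Let $q=\infty$. Lemma 1(b) and dominated convergence give $\rho^{-2}\int_0^\rho|\log|F_\theta(u)||\,du\to0$ for each $\theta$. Hence, for $H=\varepsilon\rho$ with any fixed $\varepsilon>0$, the quantity (9) tends to zero. It is bounded by $p$, so its mean also tends to zero. □

For $w$ of the form (6) put $S_j=\{w_j\ne0\}$ and $S=\{w\ne0\}$. Then

$$|S|=\frac{\prod_j|S_j|}{|\det Q|},\qquad|\det Q|\le1. \tag{10}$$

For an integer $r\ge1$ let $\mathcal W_r=\mathcal W_{r,n}$ be the set of $w$ such that, for all $j$,

$$|w_j|\le r^{1/d},\qquad S_j\subset\{|u|\le n^r\},\qquad|S_j|\ge1,\qquad|S|\le n^{1-1/r}.$$

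These sets are nonempty and increase with $r$. For their elements define

$$N(w)=\frac{|S|}n,\qquad k(w)=\Big\lfloor\min\big(\log^2n,\ \min_j|S_j|^{1/p_j}\big)\Big\rfloor,\qquad\delta(w)=\frac{\log n}{k(w)^\nu}.$$

**Lemma 3.** *Let $f\in\mathcal D$, let $\omega$ be finite, and fix $M\ge1$ and $\gamma>0$. There are a fixed integer $r$ and, for all large $n$, functions $w^0\in\mathcal W_r$ such that*

$$V(w^0)\le(1+\gamma)R_n(f,M),\qquad N(w^0)\le CR_n(f,M),\qquad\min_j\omega\big(|S_j|^{1/p_j}\big)\ge c\log n .$$

*Here the constants may also depend on $M$ and $\gamma$.*

**Proof.** Let $V_n$ be the infimum of $V$ over the kernels in (3). The indicator of the centred cube of side $n^{1/(2\beta+p)}$ shows that $V_n\le Cn^{-2\beta/(2\beta+p)}$. Take $w$ from this class with $V(w)\le V_n+n^{-2}$. Since $B(w)\to0$, we have $\|w\|_\infty\ge1/2$. As $\|w\|_\infty=\prod\|w_j\|_\infty$, we can rescale the factors so that $|w_j|\le M^{1/d}$.

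Fix $0<\eta<1/M$. Let $w^0$ be obtained by replacing each $w_j$ by zero outside

$$S_j=\big\{u:\ |u|\le n^{1/\beta},\ |w_j(u)|\ge\eta\|w_j\|_\infty\big\}.$$

On $S=\{w^0\ne0\}$ we have $|w|\ge\eta^d/2$. Hence $|S|\le4\eta^{-2d}\int|w|^2\le CnV_n$. Outside $S$, either $|t|>n^{1/\beta}$ or $|w(t)|\le\eta M$. Therefore

$$V(w^0)\le(1-\eta M)^{-2}V_n+Cn^{-2}.$$

By (8), $\exp(-\omega(|S_j|^{1/p_j}))\le B(w^0)\le n^{-c}$. This is the third inequality, and it implies $|S_j|\to\infty$. By (10), $|S|\to\infty$, and so $nV_n\to\infty$. Since $0\le V_n-R_n(f,M)\le M^2\|f\|_2^2/n$, we get $V_n\sim R_n(f,M)$. It remains to take $\eta$ small and $r>\max(M,1/\beta,1+p/(2\beta))$. □

We shall use the following exponential inequality.

**Lemma 4** ([14], [15]). *Let $h$ be a bounded real symmetric function with $Eh(x,X_1)=0$ for all $x$. Put $s_h^2=\sup_xEh^2(x,X_1)$, and let $\|h\|_{op}$ be the norm of the integral operator with kernel $h$ on $L_2(f\,dx)$. For $y\ge1$, with probability at least $1-Ce^{-y}$,*

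$$\Big|\sum_{i\ne j}h(X_i,X_j)\Big|\le C\big(ns_hy^{1/2}+n\|h\|_{op}\,y+n^{1/2}s_hy^{3/2}+\|h\|_\infty y^2\big),$$

*where $C$ is an absolute constant.*

Put

$$\varphi_n(t)=\frac1n\sum_{j=1}^ne^{-2\pi it\cdot X_j},\qquad\xi=\varphi_n-\varphi,\qquad\zeta=|\xi|^2-\frac1n .$$

Call a finite family of points of $R^p$ *sparse* if every closed ball of radius one contains at most $3^p$ of them, counted with multiplicity.

**Lemma 5.** *Let $f\in\mathcal D$, let $t_1,\dots,t_m$ be sparse, and let $1\le m,y\le n^{1/4}$. Fix $c_\alpha\in[-1,1]$ and complex numbers $b_\alpha$. With probability at least $1-Ce^{-y}$,*

$$\Big|\sum_\alpha c_\alpha\zeta(t_\alpha)\Big|\le C\,\frac{\sqrt{my}+y}n,\qquad\Big|\sum_\alpha b_\alpha\overline{\xi(t_\alpha)}\Big|\le C\Big(\frac yn\sum_\alpha|b_\alpha|^2\Big)^{1/2}.$$

**Proof.** Take a density $\psi$ whose Fourier transform vanishes outside the unit ball. A constant multiple $\Psi$ of $\psi*(1+|\cdot|)^{-p-\beta}$ majorizes $f$. Its transform is bounded and vanishes outside the unit ball. By sparsity, for all complex $z_\alpha$,

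$$E\Big|\sum_\alpha z_\alpha e^{-2\pi it_\alpha\cdot X_1}\Big|^2\le\sum_{\alpha,\alpha'}z_\alpha\overline{z_{\alpha'}}\,\tilde\Psi(t_\alpha-t_{\alpha'})\le C\sum_\alpha|z_\alpha|^2. \tag{11}$$

The same bound holds for the centred functions $g_\alpha(x)=e^{-2\pi it_\alpha\cdot x}-\varphi(t_\alpha)$. Also, $|\sum b_\alpha\bar g_\alpha|\le2(m\sum|b_\alpha|^2)^{1/2}$. Since $my\le n$, Bernstein's inequality gives the second assertion.

For the first, let $h(x,x')=\operatorname{Re}\sum c_\alpha g_\alpha(x)\overline{g_\alpha(x')}$. Then

$$n\sum_\alpha c_\alpha\zeta(t_\alpha)=\frac1n\sum_{i\ne j}h(X_i,X_j)+\frac1n\sum_i\sum_\alpha c_\alpha\big(|g_\alpha(X_i)|^2-1\big).$$

The last term is at most $3\sum|\varphi(t_\alpha)|$ in modulus. This is at most $C\sqrt m$, by (11) with suitable $z_\alpha$ of modulus one. From (11) we also get $s_h^2\le Cm$ and $\|h\|_{op}\le C$, while $\|h\|_\infty\le4m$. Lemma 4 completes the proof. □

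The next lemma makes these bounds uniform over all kernels. Let $r_n=\lceil\log\log n\rceil$. For a nonrandom $\tau=\tau_n>0$, let $\varphi^\tau(t)$ be the point of the disc $\{|z|\le\tau\}$ nearest to $\varphi(t)$. Put

$$b_1=(w-1)\bar w\varphi,\qquad b_2=(w-1)\varphi+\varphi^\tau .$$

**Lemma 6.** *Let $f\in\mathcal D$. With probability at least $1-Cn^{-4}$, simultaneously for all $r\le r_n$ and $w\in\mathcal W_r$,*

$$\Big|\int(\operatorname{Re}w)\zeta\Big|+\Big|\int|w|^2\zeta\Big|\le Cr^3(\sqrt\delta+\delta)N, \tag{12}$$

$$\Big|\int_Sb_i\bar\xi\Big|\le C\Big(r\delta N\int_S|b_i|^2\Big)^{1/2}+\sqrt\delta\,N,\qquad i=1,2, \tag{13}$$

*where $\delta=\delta(w)$ and $N=N(w)$.*

**Proof.** We first bound averages over small grids. Then we write each integral as a mean of such averages.

Fix integers $r\le r_n$ and $1\le k\le\log^2n$, and put $m=k^p$, $\delta=k^{-\nu}\log n$. A *configuration* consists of vectors $v_{ji}\in R^p$ and complex numbers $z_{ji}$, for $1\le j\le d$ and $1\le i\le k^{p_j}$, with two properties. First, $|v_{ji}|\le pn^{r+1}$ and $|z_{ji}|\le r^{1/d}$. Second, the $m$ points

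$$t_\alpha=v_{1\alpha_1}+\dots+v_{d\alpha_d}$$

form a sparse family. Put $z_\alpha=\prod_jz_{j\alpha_j}$. Let $c_\alpha$ stand for either $\operatorname{Re}z_\alpha$ or $|z_\alpha|^2$. Let $b_\alpha$ stand for either $b_1(t_\alpha)$ or $b_2(t_\alpha)$, with $z_\alpha$ in place of $w(t_\alpha)$. We claim that, outside an event of probability $Cn^{-4}$, all configurations for all $r,k$ satisfy

$$\begin{aligned}\Big|\frac1m\sum c_\alpha\zeta(t_\alpha)\Big|&\le\frac{Cr^3(\sqrt\delta+\delta)}n+n^{-2},\\ \Big|\frac1m\sum b_\alpha\overline{\xi(t_\alpha)}\Big|&\le C\Big(\frac{r\delta}n\cdot\frac1m\sum|b_\alpha|^2\Big)^{1/2}+n^{-2}.\end{aligned} \tag{14}$$

A configuration has at most $Ck^{p_1}$ real parameters. So, for a fixed $L$, the set of configurations contains an $n^{-L}$-net in the maximum norm with at most $\exp(C_Lrk^{p_1}\log n)$ elements. Apply Lemma 5 to each element, with coefficients $c_\alpha/r^2$ and with

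$$y=(C_L+5)rk^{p_1}\log n=(C_L+5)r\delta m .$$

Both $m$ and $y$ are bounded by a power of $\log n$, so the lemma applies. Summing the probabilities over the nets and over $r,k$, we obtain (14) on the nets, without the terms $n^{-2}$.

Since $E|X_1|^{\beta/2}<\infty$, we have $|\varphi(t)-\varphi(t')|\le C|t-t'|^{\beta/2}$, and the same holds for $\varphi^\tau$. By Markov's inequality, $n^{-1}\sum|X_i|^{\beta/2}\le n^4$ outside an event of probability $Cn^{-4}$. In that case $|\varphi_n(t)-\varphi_n(t')|\le Cn^4|t-t'|^{\beta/2}$. Thus, if $L$ is large enough, passing to the nearest element of the net changes each of $c_\alpha,b_\alpha,\xi(t_\alpha),\zeta(t_\alpha)$ by at most $n^{-3}$. This proves (14).

Now fix a sample for which (14) holds. Take $w\in\mathcal W_r$ and $k=k(w)$. Cut $S_j$ into pieces by the half-open unit lattice cubes of $R^{p_j}$. Divide $[0,|S_j|)$ into consecutive half-open intervals whose lengths are the measures of these pieces. With $Y_j$ uniform on $[0,1)$, mark the points

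$$(Y_j+i-1)\,|S_j|/k^{p_j},\qquad1\le i\le k^{p_j}.$$

Their spacing is at least one, so they fall in different intervals. For the $i$-th mark, draw $u_{ji}$ uniformly from the corresponding piece of $S_j$. Do this independently for different $j$, and put

$$v_{ji}=Q^{-1}(0,\dots,0,u_{ji},0,\dots,0),\qquad z_{ji}=w_j(u_{ji}).$$

By (10), $|\det Q|\ge1/n$. The rows of $Q$ are unit vectors, so $\|Q^{-1}\|\le pn$ and $|v_{ji}|\le pn^{r+1}$. The points $Qt_\alpha$ lie in different unit lattice cubes. Each coordinate of $Qt$ varies by at most 2 on a ball of radius one, so the family $(t_\alpha)$ is sparse. We have therefore obtained a configuration, and $z_\alpha=w(t_\alpha)$.

If $\alpha$ is chosen uniformly, then $t_\alpha$ is uniformly distributed on $S$. So for any bounded measurable $F$, the mean of $m^{-1}\sum F(t_\alpha)$ over the auxiliary randomization equals $|S|^{-1}\int_SF$. Average (14), use the concavity of the square root, and multiply by $|S|$. Since $n^{-1}\le\sqrt\delta$, we obtain (12) and (13). □

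**3.** We can now construct the kernel. For $w=\tilde K\in\mathcal W_r$ put

$$CV(w)=\int f_n^2(x,K)\,dx-\frac2{n^2}\sum_{i\ne j}K(X_i-X_j),$$

$$\operatorname{pen}(r,w)=r^4\big(\delta(w)^{1/4}+\delta(w)\big)N(w).$$

The first quantity is the usual cross-validation criterion [3]. Let $(\hat r,\hat w)$ minimize $CV(w)+\operatorname{pen}(r,w)$, to within $n^{-2}$, over all pairs with $1\le r\le r_n$ and $w\in\mathcal W_r$. Let $\hat K_n$ be the kernel with transform $\hat w$. The rule contains no unknown or unspecified constant. We denote by $\check K_n$ the kernel obtained in the same way when only $r=r_n$ is allowed.

These choices can be made measurably. The criterion is bounded below, and for each pair it is a continuous function of the sample. By separability, a countable family of pairs gives the same infimum at every sample, and we take the first suitable pair in this family.

**Lemma 7.** *Let $f\in\mathcal D$. Then*

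$$U(\check K_n)\le(1+o(1))\inf\big\{V(w)+2\operatorname{pen}(r,w)\big\},$$

*where the infimum is over the pairs allowed in the rule. If $d\ge2$ and $\omega(k)=o(k^\nu)$, the same is true of $\hat K_n$.*

**Proof.** Let $I(w)=\int|w\varphi_n-\varphi|^2$ be the integrated square error. Since

$$CV(w)=\int|w\varphi_n|^2-2\int(\operatorname{Re}w)\Big(|\varphi_n|^2-\frac1n\Big),$$

we have

$$I(w)-V(w)=2\operatorname{Re}\int_Sb_1\bar\xi+\int|w|^2\zeta, \tag{15}$$

$$CV(w)+\|f\|_2^2-I(w)=-2\operatorname{Re}\int w\varphi\bar\xi-2\int(\operatorname{Re}w)\zeta. \tag{16}$$

Fix $0<\varepsilon<1/14$ and take $\tau=\varepsilon^{-2}n^{-1/2}$. The function $\varphi-\varphi^\tau$ vanishes outside the set $D=\{|\varphi|>\tau\}$, which has finite measure. Write

$$\int w\varphi\bar\xi=\int_Sb_2\bar\xi+\int_D(\varphi-\varphi^\tau)\bar\xi-\int_{D\setminus S}(\varphi-\varphi^\tau)\bar\xi. \tag{17}$$

The middle term does not depend on $w$. On $D$ we have $|\varphi||\xi|\le\varepsilon|\varphi|^2+\varepsilon n|\xi|^4$. Indeed, if $|\xi|>\varepsilon|\varphi|$, then $|\varphi||\xi|\le|\xi|^4/(\varepsilon^3\tau^2)=\varepsilon n|\xi|^4$. Hence the last term of (17) is at most $\varepsilon B(w)+\varepsilon Z$ in modulus, where $Z=n\int_D|\xi|^4$. Since $E|\xi(t)|^4\le Cn^{-2}$, inequality (7) gives

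$$EZ\le C\inf_wV(w), \tag{18}$$

with an absolute constant $C$.

Further, $\int_S|b_1|^2\le r^2B(w)$ and $\int_S|b_2|^2\le2B(w)+2\varepsilon^{-4}N$. On the event of Lemma 6, each integral in (13) is therefore at most $\varepsilon B(w)+C_\varepsilon r^3(\sqrt\delta+\delta)N$. By (12) and (15)–(17), there is a random number $\Gamma$, the same for all $w$, such that both $|I(w)-V(w)|$ and $|CV(w)-\Gamma-V(w)|$ are at most

$$6\varepsilon B(w)+2\varepsilon Z+C_\varepsilon r^3(\sqrt\delta+\delta)N .$$

We may assume $C_\varepsilon\ge1$. We claim that, for large $n$, all allowed pairs satisfy

$$C_\varepsilon r^3(\sqrt\delta+\delta)N\le\tfrac12\operatorname{pen}(r,w)+\varepsilon B(w). \tag{19}$$

Put $r_0=4C_\varepsilon$. If $r\ge r_0$, then (19) follows from $\sqrt\delta\le\delta^{1/4}+\delta$. This settles the claim for $\check K_n$. If $\delta\le r_0^{-4}$, then (19) follows from $\sqrt\delta+\delta\le2\delta^{1/4}/r_0$.

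It remains to consider $r<r_0$ and $\delta>r_0^{-4}$, under the additional assumptions. In this case $k(w)<(r_0^4\log n)^{1/\nu}$, which is less than $\lfloor\log^2n\rfloor$. So for some $j$,

$$|S_j|^{1/p_j}\le k_n:=1+(r_0^4\log n)^{1/\nu}.$$

By (8), $B(w)\ge e^{-\omega(k_n)}=n^{-o(1)}$. The left side of (19) is $O(n^{-1/r_0}\log n)$, because $N\le n^{-1/r}$ and $\delta\le\log n$. Thus (19) holds in all cases.

Both deviations are therefore at most $7\varepsilon V(w)+2\varepsilon Z+\frac12\operatorname{pen}(r,w)$. Let $(r',w')$ be the selected pair, and let $(r,w)$ be any allowed nonrandom pair. The definition of the rule gives

$$(1-7\varepsilon)V(w')+\tfrac12\operatorname{pen}(r',w')\le(1+7\varepsilon)V(w)+\tfrac32\operatorname{pen}(r,w)+4\varepsilon Z+n^{-2}.$$

Moreover,

$$I(w')\le(1+7\varepsilon)V(w')+\tfrac12\operatorname{pen}(r',w')+2\varepsilon Z .$$

Outside the event of Lemma 6 we use $I(w')\le2r_n^2n+2\|f\|_2^2$, which contributes $o(n^{-2})$ to the expectation. Taking expectations and using (18) and (7), we obtain

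$$EI(w')\le(1+C\varepsilon+o(1))\big(V(w)+2\operatorname{pen}(r,w)\big),$$

uniformly in $(r,w)$, with $C$ independent of $\varepsilon$. Since $\varepsilon$ is arbitrary, the lemma follows. □

**Theorem 1.** *Let $d\ge2$, $f\in\mathcal D$ and $\omega(k)=o(k^\nu)$ as $k\to\infty$. Then for every finite $M\ge1$,*

$$U(\hat K_n)\le(1+o(1))\,R_n(f,M).$$

**Proof.** Fix $\gamma>0$, and take $r$ and $w^0$ from Lemma 3. The inequality $\omega(|S_j|^{1/p_j})\ge c\log n$ and the assumption on $\omega$ give $|S_j|^{\nu/p_j}/\log n\to\infty$ for each $j$. Since $\nu\ge1$, it follows that $\delta(w^0)\to0$. As $r$ is fixed, $\operatorname{pen}(r,w^0)=o(R_n(f,M))$. By Lemma 7, $\limsup U(\hat K_n)/R_n(f,M)\le1+\gamma$. □

Together with Lemma 2 this gives the result announced in Section 1.

**Corollary 1.** *Under condition (5), relation (4) holds for every $f\in\mathcal D_q$. In particular, for ordinary product kernels it holds on $\mathcal D_\infty$ when $p\ge2$, and on $\mathcal D_2$ when $p\ge4$.*

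**4.** It remains to show that the conditions are exact. In this section $f_n^*$ is an arbitrary sequence of estimates, and $U_n^*(f)=E\int(f_n^*-f)^2$.

**Theorem 2.** *Let $1<q\le\infty$ and suppose that (5) fails. Put $\kappa=1-\nu(1-1/q)$, so that $\kappa\ge0$.*

*(a) For every sequence $f_n^*$,*

$$\sup_{f\in\mathcal D_q}\ \limsup_{n\to\infty}\frac{U_n^*(f)}{R_n(f,1)}=\infty .$$

*If $\kappa>0$, there is an $f\in\mathcal D_q$ for which this ratio is at least $(\log n)^{\kappa-o(1)}$ along a subsequence.*

*(b) For every $f\in\mathcal D_q$ and every finite $M\ge1$, we have $U(\check K_n)\le(\log n)^{\kappa+o(1)}R_n(f,M)$.*

**Proof.** For (b), take $w^0$ from Lemma 3. If $q<\infty$, Lemma 2 gives $k(w^0)\ge c(\log n)^{1-1/q}$. If $q=\infty$, then $\nu=0$. In both cases $\delta(w^0)\le C(\log n)^\kappa$. Now apply Lemma 7 to the pair $(r_n,w^0)$.

We turn to (a). Put $\sigma=q/(q-1)$ if $q<\infty$, and $\sigma=1/2$ if $q=\infty$. By [16, Ch. IV], there is a nonzero smooth function $h$ on the line with $|\tilde h(u)|\le Ce^{-c|u|^\sigma}$ and $|h(u)|\le Ce^{-c|u|^q}$. For $q=\infty$ the latter condition means compact support. Let $G$ be the density proportional to $\prod_{j=1}^p|h(x_j)|^2$. It satisfies bounds of the same two forms. In particular,

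$$\Theta(v):=\int_{|t|_\infty>v}|\tilde G(t)|\,dt\le Ce^{-cv^\sigma}.$$

In the rest of the proof, $c$ and $C$ depend only on $G$.

*The densities.* Fix $b\ge1$ and integers $n_l$ with $n_{l+1}\ge e^{n_l}$. Put

$$m_l=\lceil n_l^{1/4}\rceil,\qquad J_l=\lceil n_l^b\rceil,\qquad\varepsilon_l^2=\frac{\log J_l}{128\,n_l}.$$

Take $n_1$ so large that $\sum m_l\varepsilon_l\le1/4$. For $1\le i\le m_l$ and $\theta_{li}\in\{0,\dots,J_l-1\}$ let

$$\psi_{li}(x)=\cos\big(2\pi n_l(iJ_l+\theta_{li})x_1\big),$$

and define

$$f_\theta=G\cdot\Big(1+\sum_l\varepsilon_l\sum_{i=1}^{m_l}\Big(\psi_{li}-\int\psi_{li}G\Big)\Big).$$

This is a continuous density with $G/2\le f_\theta\le3G/2$. The frequencies of level $l$ are $O(n_l^{b+2})$, and $\sum m_l\varepsilon_ln_l^{(b+2)\beta}<\infty$ for small $\beta>0$. By the triangle inequality in the Sobolev norm, $f_\theta\in\mathcal D_q$.

Its Fourier transform has the form $\varphi_\theta=\sum_\lambda c_\lambda\tilde G(\cdot-\lambda)$ with $\sum|c_\lambda|\le2$. Here $\lambda$ runs over zero and the frequency vectors of the cosines, taken with both signs. Consider the sample size $n=n_l$ for large $l$, and omit the index $l$ from $m,J,\varepsilon$. Call the frequencies of level $l$ *new*. Call zero and the frequencies of lower levels *old*. There are $O(\log n)$ old frequencies, and the coefficients of all higher levels sum to at most $e^{-n/10}$.

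*An upper bound for $R_n$.* Choose $W=C(\log n)^{1/\sigma}$ so that $\Theta(W)\le n^{-2}$, and let $1\le v\le W$. All frequencies lie in the coordinate subspace $R^{p_1}$. In this subspace let $T_0$ be the union of the cubes of half-side $W$ about the old frequencies. Let $T_1$ be the union of the cubes of half-side $v$ about the new ones. Let $w$ be the indicator of $(T_0\cup T_1)\times[-W,W]^\nu$. It has the form (6). Since $|T_0|\le m$ for large $l$, we have $\int w^2\le Cmv^{p_1}W^\nu$.

The old frequencies and the higher levels contribute $O(1/n)$ to $\|(1-w)\varphi_\theta\|_2$. The new frequencies are at mutual distances at least $n$, so $\sum_{\rm new}|\tilde G(t-\lambda)|\le C$ for all $t$. Hence

$$\int_{w=0}\Big|\sum_{\rm new}c_\lambda\tilde G(t-\lambda)\Big|^2dt\le C\varepsilon^2\sum_{\rm new}\int_{w=0}|\tilde G(t-\lambda)|\,dt\le Cm\varepsilon^2\Theta(v).$$

Consequently, for every $\theta$,

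$$R_n(f_\theta,1)\le Cm\varepsilon^2\Big(\frac{v^{p_1}W^\nu}{\log J}+\Theta(v)\Big). \tag{20}$$

*A lower bound for an arbitrary estimate.* We may assume that $f_n^*\in L_2$. Let all $\theta_{li}$ be independent and uniformly distributed. Consider the disjoint slabs

$$\Pi_i=\big\{t:\ iJ-\tfrac12\le t_1/n<(i+1)J-\tfrac12\big\},\qquad1\le i\le m .$$

Fix all parameters except $\theta_{li}$. This leaves $J$ densities. Take two of them, and let $\lambda\in\Pi_i$ be the frequency determined by $\theta_{li}$ for the first one. On the unit ball about $\lambda$, the difference of their transforms is $\varepsilon(\tilde G(t-\lambda)/2+o(1))$, uniformly. So their distance in $L_2(\Pi_i)$ is at least $2c_0\varepsilon$, where $c_0>0$ depends only on $G$.

The $\chi^2$-divergence between two of these densities is at most $\int(4\varepsilon G)^2/(G/2)=32\varepsilon^2$. The Kullback–Leibler divergence between the laws of the samples is therefore at most $32n\varepsilon^2=\frac14\log J$. By Fano's inequality, the quantity

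$$Y_l(\theta)=\frac1m\sum_{i=1}^mP_\theta\big\{\|\tilde f_n^*-\varphi_\theta\|_{L_2(\Pi_i)}\ge c_0\varepsilon\big\}$$

has mean at least $1/2$ over $\theta$. Since $0\le Y_l\le1$, Fatou's lemma shows that $\limsup_lY_l$ also has mean at least $1/2$. Hence there is a single $\theta$ such that

$$U_{n_l}^*(f_\theta)\ge\tfrac13c_0^2\,m_l\varepsilon_l^2\quad\text{for infinitely many }l. \tag{21}$$

By (20) and (21), along this subsequence

$$\frac{U_n^*(f_\theta)}{R_n(f_\theta,1)}\ge c\Big(\frac{v^{p_1}}{b(\log n)^\kappa}+\Theta(v)\Big)^{-1}.$$

Taking first $v$ and then $b$ large makes the right side exceed any given number. If $\kappa>0$, the choice $b=1$, $v=(\log\log n)^{2/\sigma}$ gives $(\log n)^{\kappa-o(1)}$. □

**Theorem 3.** *For every $p$, every decomposition of $p$ and every sequence $f_n^*$, the following statements hold.*

*(a) There is a continuous compactly supported density with $\limsup U_n^*(f)/R_n(f,1)=\infty$.*

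*(b) There is an $f\in\mathcal D_\infty$ with $\limsup U_n^*(f)/R_n(f,\infty)=\infty$, where $R_n(f,\infty)$ is the infimum (3) without the bound on $\tilde K$.*

**Proof.** Ordinary product kernels belong to every class (2), so we may take $d=p$. We use the preceding construction with $q=\infty$.

For (a), take $J_l=\lceil\exp(n_l^{1/4})\rceil$. Then $m_l\varepsilon_l=O(n_l^{-1/8})$, and only the verification of Sobolev smoothness is lost. By (20) with $v=W$ and by (21), the ratio is at least $n^{1/4-o(1)}$ along a subsequence.

For (b), take $b=1$ and multiply each $\psi_{li}$ by $\prod_{j\ge2}\cos(2\pi n_lx_j)$. Then $f_\theta\in\mathcal D_\infty$. The coefficients of the new frequencies become $2^{-p}\varepsilon$, so (21) holds with a different $c_0$.

Let $T_0,T_1\subset R$ be defined as before from the first coordinates of the frequencies. Let $T_2$ be the $W$-neighbourhood of $\{0,\pm n_1,\dots,\pm n_{l-1}\}$, and let $T_3$ be the $v$-neighbourhood of $\{\pm n\}$. With $H=|T_2|^{1/2}$, which is bounded by a power of $\log n$, put

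$$w(t)=\big(1_{T_0}+H^{1-p}1_{T_1}\big)(t_1)\prod_{j=2}^p\big(1_{T_2}+H\,1_{T_3}\big)(t_j).$$

This function equals one on the cubes of half-side $W$ about the old frequencies, and on the cubes of half-side $v$ about the new ones. It lies in $[0,1]$ except at points whose distance from all these frequencies is at least $n/2$, and there it is at most $H^{p-1}$. Such points add $O(n^{-2})$ to $B(w)$. So, as before, $B(w)\le Cm\varepsilon^2\Theta(v)+Cn^{-2}$. Also,

$$\int w^2=\big(|T_0|+4mvH^{2-2p}\big)\big(H^2(1+4v)\big)^{p-1}\le Cmv^p .$$

Thus (20) holds for $R_n(f_\theta,\infty)$, with $v^p$ in place of $v^{p_1}W^\nu$. Taking $v=(\log\log n)^4$ completes the proof. □

Note. The factors of $\hat K_n$ need not be integrable. However, $\|f_n(\cdot,K)-f_n(\cdot,K')\|_2\le\|K-K'\|_2$, and smooth compactly supported functions with integral one are dense in $L_2$. So the factors can be replaced by such functions without affecting (4).

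The gain over a choice of the window alone can be almost a full power of $n$. Let $d=p\ge2$ and $\alpha>0$, and let $G$ be an infinitely differentiable density with compact support. For a small $c>0$ take

$$f(x)\ \text{ proportional to }\ G(x)\Big(1+c\sum_{l\ge1}2^{-\alpha l}\cos(2\pi2^lx_1)\Big).$$

Then $f\in\mathcal D_\infty$. Let $S_1$ be the $n^\varepsilon$-neighbourhood of zero and of the points $\pm2^l$ with $2^l\le n^{1/\alpha}$. The indicator of $S_1\times[-n^\varepsilon,n^\varepsilon]^{p-1}$, with $\varepsilon$ arbitrarily small, shows that $R_n(f,1)\le n^{-1+o(1)}$. By Corollary 1, $U(\hat K_n)\le n^{-1+o(1)}$.

On the other hand, for large $l$ we have $|\varphi|\ge c_12^{-\alpha l}$ on two balls of fixed radius about $0$ and $(2^l,0,\dots,0)$. If $B(w)\le c_22^{-2\alpha l}$ with $c_2$ small, then $|w|\ge1/2$ on half of each ball. The convex hull of $\{|w|\ge1/2\}$ then has volume at least $c_32^l$. For the kernels $|\det A|K(Ax)$ with a fixed $K\in L_1\cap L_2$ of integral one, $\int|w|^2$ is a fixed multiple of this volume. Taking $2^l$ of order $n^{1/(2\alpha+1)}$, we see that even the best nonrandom window matrix $A$ leaves an m.i.s.e. of at least $c_4n^{-2\alpha/(2\alpha+1)}$.

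*References*

1. Absava, R. M. *About choice of the window width in the kernel nonparametric estimate of probability density.* Tbilisi State University, 1999.

2. Nadaraya, E. A. *Nonparametric estimation of probability densities and regression curves.* Kluwer, Dordrecht, 1989.

3. Stone, C. J. *An asymptotically optimal window selection rule for kernel density estimates.* Ann. Statist. 12(1984), 1285–1297.

4. Goldenshluger, A.; Lepski, O. *Bandwidth selection in kernel density estimation: oracle inequalities and adaptive minimax optimality.* Ann. Statist. 39(2011), 1608–1632.

5. Lerasle, M.; Magalhães, N.; Reynaud-Bouret, P. *Optimal kernel selection for density estimation.* arXiv:1511.02112, 2015.

6. Dalelane, C. *Exact oracle inequality for a sharp adaptive kernel density estimator.* arXiv:math/0504382, 2005.

7. Rigollet, P. *Adaptive density estimation using the blockwise Stein method.* Bernoulli 12(2006), 351–370.

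8. Watson, G. S.; Leadbetter, M. R. *On the estimation of the probability density, I.* Ann. Math. Statist. 34(1963), 480–491.

9. Donoho, D. L.; Johnstone, I. M. *Ideal spatial adaptation by wavelet shrinkage.* Biometrika 81(1994), 425–455.

10. Butucea, C.; Ingster, Yu. I. *Detection of a sparse submatrix of a high-dimensional noisy matrix.* Bernoulli 19(2013), 2652–2688.

11. Frieze, A.; Kannan, R. *Quick approximation to matrices and applications.* Combinatorica 19(1999), 175–220.

12. Levin, B. Ja. *Distribution of zeros of entire functions.* Amer. Math. Soc., Providence, 1964.

13. Koosis, P. *The logarithmic integral, I.* Cambridge Univ. Press, Cambridge, 1988.

14. Giné, E.; Latała, R.; Zinn, J. *Exponential and moment inequalities for U-statistics.* High Dimensional Probability II, Birkhäuser, Boston, 2000, 13–38.

15. Houdré, C.; Reynaud-Bouret, P. *Exponential inequalities, with constants, for U-statistics of order two.* Stochastic Inequalities and Applications, Birkhäuser, Basel, 2003, 55–69.

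16. Gel'fand, I. M.; Shilov, G. E. *Generalized functions, vol. 2.* Academic Press, New York, 1968.
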